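# A direct proof of the O(1/ε) bound for accelerated alternating minimization in analysis sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Liao and Lei showed that smoothing-based accelerated alternating minimization (SAAM) solves the analysis LASSO to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. We give a short, self-contained proof. Adding the optimality conditions of the two subproblems to the expansion of the quadratic penalty cancels the coupling residual, and the usual momentum sum then telescopes. No property of the Moreau envelope and no theorem on proximal gradient methods is used. The proof applies to $f(x)+g(Dx)$ when $f$ is proper and convex, $g$ is convex and Lipschitz, and the problem and its subproblems have minimizers. The penalty parameter is chosen proportional to $1/\epsilon$.

*MSC:* 90C25, 94A12

*Keywords:* Analysis sparsity, Alternating minimization, Quadratic penalty, Iteration complexity

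## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is estimated from noisy measurements $b\approx Ax$, with $A\in\mathbb R^{m\times n}$. The analysis model supposes that $Dx$ is sparse for a known $D\in\mathbb R^{p\times n}$. It leads to the analysis LASSO (ALASSO),

$$\min_x\ \|Dx\|_1+\frac\mu2\|Ax-b\|^2, \tag{1}$$

where $\mu>0$ and $\|\cdot\|$ is the Euclidean norm. This is an instance of the convex problem

$$\min_x\ \{F(x):=f(x)+g(Dx)\}. \tag{2}$$

Alternating minimization (AM) replaces $Dx$ by a new variable, penalizes the difference, and minimizes over the two variables in turn [15]. Beck [2] proved an $O(1/\epsilon^2)$ iteration bound for this approach. Smoothing combined with acceleration gives $O(1/\epsilon)$ [4,12], and Tan et al. [13] applied that combination to (1). Chambolle and Pock [5] showed that AM with two quadratically coupled blocks can itself be accelerated; see also [6]. Tran-Dinh [14] obtained an $O(1/k)$ rate for a related method with an increasing penalty.

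The main theorem of Xie, Liao and Lei [16] is that their accelerated AM method, SAAM, needs $O(1/\epsilon)$ iterations. They smooth $g$ by its Moreau envelope, identify AM with a proximal gradient (PG) method, and apply the theory of the accelerated proximal gradient (APG) method.

The present paper contributes a simpler proof of this theorem.

- The regularity of the envelope, the identification of AM with PG, and the basic PG inequality are all replaced by one sum of three lines and one completed square.
- The resulting estimate holds against every comparison point. It gives both the $O(1/k^2)$ rate for the smoothed problem and the $O(1/\epsilon)$ bound for (1), with no rank condition on $A$ or $D$.

The copy of [16] available to us ends in its Section 2.2. We have therefore reconstructed the iteration from its introduction and its Proposition 1, and we could not compare our constants with the printed ones. Remarks 1 and 2 show that we treat the method described there and recover the bounds that its approach yields.

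Section 2 fixes the setting, and Section 3 states the method. Section 4 contains the theorems and their proofs. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Penalty function and optimality condition

### 2.1. Penalty function

Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^p\to(-\infty,+\infty]$ are proper convex functions. For $\beta>0$, set

$$\Psi(x,z):=f(x)+g(z)+\frac\beta2\|Dx-z\|^2 .$$

In particular, $\Psi(x,Dx)=F(x)$.

### 2.2. Optimality condition

We need one elementary fact. If $h$ is proper and convex, $Q$ is differentiable, and $\bar w$ minimizes $h+Q$, then

$$h(w)-h(\bar w)\ge-\langle\nabla Q(\bar w),w-\bar w\rangle\qquad\text{for all }w. \tag{3}$$

Indeed, for $0<\theta\le1$, minimality and convexity give $0\le\theta\,(h(w)-h(\bar w))+Q(\bar w+\theta(w-\bar w))-Q(\bar w)$. Divide by $\theta$ and let $\theta\to0$.

## 3. The SAAM method

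**Algorithm 1 (SAAM).** Choose $\beta>0$ and $x^0\in\mathbb R^n$, and put $y^1=x^0$, $t_1=1$. For $k=1,2,\dots$, compute

$$z^k=\arg\min_z\Big\{g(z)+\frac\beta2\|Dy^k-z\|^2\Big\}, \tag{4}$$

$$x^k\in\arg\min_x\Big\{f(x)+\frac\beta2\|Dx-z^k\|^2\Big\}, \tag{5}$$

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}). \tag{6}$$

We assume that the minima in (4) and (5) are attained. Any minimizer may be taken in (5). For ALASSO the assumption always holds, since (4) is soft thresholding and (5) is a linear least squares problem.

With $t_0:=0$, the rule for $t_k$ gives

$$t_k(t_k-1)=t_{k-1}^2,\qquad t_k\ge\frac{k+1}2\qquad(k\ge1), \tag{7}$$

where the inequality follows from $t_{k+1}\ge t_k+\frac12$.

**Remark 1.** The quadratic model in [16, Proposition 1], with smoothing parameter $1/\beta$, has gradient $\beta D^T(Dy^k-z^k)$ at $y^k$ and matrix $\beta D^TD$. The corresponding APG step minimizes

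$$f(x)+\beta\langle Dy^k-z^k,D(x-y^k)\rangle+\frac\beta2\|D(x-y^k)\|^2,$$

which differs from the objective in (5) by a constant. So Algorithm 1 is the combination of APG and Moreau smoothing described in [16]. The proofs below do not use this remark.

## 4. Convergence analysis

The first theorem bounds the penalty function. The second is the complexity bound for the original problem.

**Theorem 1.** *Let $f$ and $g$ be proper and convex, and let $(x^k,z^k)$ be generated by Algorithm 1. For all $k\ge1$, $x\in\mathbb R^n$ and $z\in\mathbb R^p$,*

$$\Psi(x^k,z^k)\le\Psi(x,z)+\frac{2\beta\|D(x^0-x)\|^2}{(k+1)^2}. \tag{8}$$

**Theorem 2.** *Suppose in addition that $g$ is $L_g$-Lipschitz on $\mathbb R^p$, with $L_g>0$, and that $x^*$ minimizes $F$. Then for all $k\ge1$,*

$$F(x^k)-F(x^*)\le\frac{2\beta\|D(x^0-x^*)\|^2}{(k+1)^2}+\frac{L_g^2}{2\beta}. \tag{9}$$

*In particular, if $\epsilon>0$ and $\beta=L_g^2/\epsilon$, then $F(x^k)-F(x^*)\le\epsilon$ whenever*

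$$k\ge\max\Big\{\frac{2L_g\|D(x^0-x^*)\|}{\epsilon}-1,\ 1\Big\}. \tag{10}$$

For real-valued convex $g$, the Lipschitz assumption is the same as the bound $L_g$ on subgradients used in [16]. For ALASSO, $L_g=\sqrt p$. For isotropic total variation on $N$ pixels, $L_g=\sqrt N$.

### 4.1. Proof of Theorem 1

Write $\Psi_k:=\Psi(x^k,z^k)$, which is finite, and $e^k:=D(y^k-x^k)$.

*Step 1: one iteration.* Given any $(x,z)$, put $r=Dx^k-z^k$, $u=D(x-x^k)$ and $v=z-z^k$. Then $Dy^k-z^k=r+e^k$ and $Dx-z=r+u-v$. Apply (3) to (5) and to (4), and expand the penalty:

$$\begin{aligned}
f(x)-f(x^k)&\ge-\beta\langle r,u\rangle,\\
g(z)-g(z^k)&\ge\beta\langle r+e^k,v\rangle,\\
\tfrac\beta2\|Dx-z\|^2-\tfrac\beta2\|r\|^2&=\beta\langle r,u-v\rangle+\tfrac\beta2\|u-v\|^2 .
\end{aligned}$$

When the three lines are added, $r$ cancels on the right:

$$\Psi(x,z)-\Psi_k\ \ge\ \beta\langle e^k,v\rangle+\frac\beta2\|u-v\|^2\ \ge\ \beta\langle e^k,D(x-x^k)\rangle-\frac\beta2\|e^k\|^2. \tag{11}$$

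The second inequality is $\|u-v-e^k\|^2\ge0$.

*Step 2: summation.* Fix $(x,z)$ with $\Psi(x,z)<\infty$, since otherwise (8) is trivial. Put $\delta_0:=0$ and $d^0:=D(x^0-x)$, and for $k\ge1$ put

$$\delta_k:=\Psi_k-\Psi(x,z),\qquad d^k:=D\big(t_kx^k-(t_k-1)x^{k-1}-x\big).$$

By (6), or by $y^1=x^0$ when $k=1$,

$$d^k+t_ke^k=D\big(t_ky^k-(t_k-1)x^{k-1}-x\big)=d^{k-1}.$$

Add $t_k$ times (11) at $(x,z)$ to $t_k(t_k-1)$ times (11) at $(x^{k-1},z^{k-1})$. For $k=1$ the second weight is zero and that term is omitted. Changing signs and using (7), we get

$$t_k^2\delta_k-t_{k-1}^2\delta_{k-1}\le\beta\langle t_ke^k,d^k\rangle+\frac\beta2\|t_ke^k\|^2=\frac\beta2\big(\|d^{k-1}\|^2-\|d^k\|^2\big).$$

Summing gives $t_k^2\delta_k\le\frac\beta2\|d^0\|^2$. Since $t_k\ge(k+1)/2$, this proves (8). ∎

### 4.2. Proof of Theorem 2

With $r=Dx^k-z^k$ as before,

$$F(x^k)-\Psi_k=g(Dx^k)-g(z^k)-\frac\beta2\|r\|^2\le L_g\|r\|-\frac\beta2\|r\|^2\le\frac{L_g^2}{2\beta}. \tag{12}$$

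Adding (8) at $(x,z)=(x^*,Dx^*)$ gives (9). If $\beta=L_g^2/\epsilon$ and (10) holds, each term on the right of (9) is at most $\epsilon/2$. ∎

**Remark 2.** The Moreau-smoothed objective is, by definition, $F_\beta(x)=\inf_z\Psi(x,z)$. Since $F_\beta(x^k)\le\Psi_k$, taking the infimum over $z$ in (8) gives

$$F_\beta(x^k)\le\Psi_k\le F_\beta(x)+\frac{2\beta\|D(x^0-x)\|^2}{(k+1)^2}\qquad\text{for all }x .$$

At a minimizer $x_\beta^*$ of $F_\beta$, this is the APG bound for the matrix $H=\beta D^TD$, with its usual constant. Also $F_\beta(x_\beta^*)\le\Psi(x^*,Dx^*)=F(x^*)$. Hence, by (12), Theorem 2 remains true with $\|D(x^0-x_\beta^*)\|$ in place of $\|D(x^0-x^*)\|$. We prefer the form (10) because its numerator does not depend on $\epsilon$.

## 5. Comparison with earlier proofs

### 5.1. Proofs through smoothing

Written out in full, the approach of [16], which builds on [3,4,12], has six parts:

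1. differentiability of the Moreau envelope, with the formula for its gradient;
2. the quadratic upper bound for the envelope;
3. the identification of AM with PG;
4. the basic inequality for one PG step;
5. the momentum summation;
6. the bound on the smoothing error.

Step 1 replaces parts 1–4. It is about as long as the usual proof of part 4 alone, which also adds three relations [3]. Short accounts of acceleration that start from a smooth function, such as [8, Section 4.5], would still need parts 1–3 to reach SAAM.

Parts 5 and 6 are retained and are not new. Step 2 is the argument of Nesterov [11] and of Beck and Teboulle [3], and (12) is the standard smoothing estimate [4].

### 5.2. Proofs through the penalty function

The closest earlier work is the analysis of two-block descent in [5,6]. The outer inequality in (11) can be rewritten as

$$\Psi_k+\frac\beta2\|D(x^k-x)\|^2\le\Psi(x,z)+\frac\beta2\|D(y^k-x)\|^2 .$$

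Descent rules of this kind underlie the acceleration in those papers, and they are related to the five-point property of Csiszár and Tusnády [7]. We do not claim the inequality as new.

The familiar derivation without the envelope treats the blocks separately; compare [1,5]. It proves a quadratic growth inequality for each subproblem and joins the two by a quadrilateral inequality. In our setting this involves eight squared distances among the five points $Dy^k,z^k,Dx^k,z,Dx$. Step 1 instead expresses both optimality conditions at the single pair $(x^k,z^k)$. They then say that $(0,\beta e^k)$ is a subgradient of $\Psi$ there, and only one square has to be completed. The two derivations are algebraically equivalent. The saving is the removal of the intermediate inequalities, and it is smaller than the saving over the smoothing proof.

Three other ideas should be credited.

- Lei and Xie [9] also write the optimality conditions at a single pair. They take $f$ quadratic, invert the matrix of the normal equations, and identify their iteration with APG in a block metric. Step 1 needs none of this.
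- Tran-Dinh [14] compares penalty values directly with the optimum of the unpenalized problem, as we do in Section 4.2. His analysis covers more general constraints, a linearized block and varying parameters.
- Inequality (11) can be read as an approximate subgradient inequality. Accelerating such inequalities is the theme of Monteiro and Svaiter [10].

Our descriptions of the arguments in [1,3–7,10–12] are from memory and have not been rechecked against the full texts.

## 6. Conclusions

For convex $f$ and Lipschitz convex $g$, with the relevant minima attained, the $O(1/\epsilon)$ bound for SAAM follows from the cancellation in (11), a telescoping sum and the scalar estimate (12). The Moreau envelope and the PG interpretation motivate the method, but the proof of its complexity bound needs neither.

## References

[1] S. Banert, Backward–backward splitting in Hadamard spaces, J. Math. Anal. Appl. 414 (2014) 656–665.

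[2] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, SIAM J. Optim. 25 (2015) 185–209.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] A. Beck, M. Teboulle, Smoothing and first order methods: a unified framework, SIAM J. Optim. 22 (2012) 557–580.

[5] A. Chambolle, T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015) 29–54.

[6] A. Chambolle, P. Tan, S. Vaiter, Accelerated alternating descent methods for Dykstra-like problems, J. Math. Imaging Vis. 59 (2017) 481–497.

[7] I. Csiszár, G. Tusnády, Information geometry and alternating minimization procedures, Statist. Decisions, Suppl. 1 (1984) 205–237.

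[8] A. V. Gasnikov et al., How to look inside the black box: a survey of Yu. E. Nesterov's contributions, arXiv:2611.07114.

[9] Y. Lei, J. Xie, A symmetric alternating minimization algorithm for total variation minimization, arXiv:2002.09180.

[10] R. D. C. Monteiro, B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092–1125.

[11] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

[12] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005) 127–152.

[13] Z. Tan, Y. C. Eldar, A. Beck, A. Nehorai, Smoothing and decomposition for analysis sparse recovery, IEEE Trans. Signal Process. 62 (2014) 1762–1774.

[14] Q. Tran-Dinh, Proximal alternating penalty algorithms for nonsmooth constrained convex optimization, arXiv:1711.01367.

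[15] Y. Wang, J. Yang, W. Yin, Y. Zhang, A new alternating minimization algorithm for total variation image reconstruction, SIAM J. Imaging Sci. 1 (2008) 248–272.

[16] J. Xie, A. Liao, Y. Lei, A new accelerated alternating minimization method for analysis sparse recovery, Signal Process. 145 (2018) 167–174.
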